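\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname*{avg}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{The price of two-part coding, Gaussian coverings, and the constant in the message length formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-part code names one distribution in a model and then uses it to encode
the data. We determine what this costs, relative to the best unrestricted code,
in $d$-dimensional exponential families. As the sample grows, the cost tends to
a constant that depends only on $d$. In the worst case over the data, the
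criterion of Minimum Description Length, this constant is
$\frac12\log(\pi e/2)$ for $d=1$, $\log(2\pi e/\sqrt{27})$ for $d=2$, and
$\frac32\log d+O(\log\log d)$ in general. On average under a prior, the
criterion of Strict Minimum Message Length, it is
$\frac12\log(\pi d)-\gamma+o(1)$, where $\gamma$ is Euler's constant.

The main contribution is the lower bounds, which hold for arbitrary codebooks
with arbitrary codeword lengths. The last of them shows that the constant
customarily used as an approximation in the Wallace-Freeman message length is
asymptotically exact. It also shows that Zador's random quantisers are optimal
through the term of order $1/d$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A classical way to learn from data is to select the hypothesis that gives the
data its shortest description. Let $\{p_\theta:\theta\in\Theta\}$, with
$\Theta\subseteq\R^d$, be a model for a sample $x^n=(x_1,\ldots,x_n)$. A
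\emph{two-part code} is a function $w:\Theta\to[0,1]$ of countable support with
$\sum_\theta w(\theta)\le 1$. It spends $-\log w(\theta)$ nats on naming a
parameter and $-\log p_\theta(x^n)$ nats on the data. With the best choice of
parameter, the total length is $-\log q_w(x^n)$, where
\[
q_w(x^n)=\sup_\theta w(\theta)p_\theta(x^n).
\]
Such codes define Minimum Message Length (MML) inference
\citep{WB75,Wallace05} and the original form of Minimum Description Length (MDL)
inference \citep{Rissanen83}. Their lengths also control the statistical risk of
the resulting estimators \citep{BC91}.

Shorter descriptions are available if no parameter has to be named. Let $K$ be a
compact set of parameters, $\hat\theta$ the maximum likelihood estimate and
$I_\theta$ the Fisher information. Over samples with $\hat\theta\in K$, the
normalised maximum likelihood code \citep{Shtarkov87} has the least possible
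worst-case regret, which in regular problems \citep{Rissanen96} is
\begin{equation}\label{Eq:NML}
\frac d2\log\frac n{2\pi}+\log\int_K\sqrt{\det I_\theta}\,\text{d}\theta+o(1).
\end{equation}
Under a prior density $f$, the shortest code on average is the one given by the
mixture $m(x^n)=\int p_\theta(x^n)f(\theta)\,\text{d}\theta$.

The question we study is how much must be lost by committing to a single
hypothesis. The two quantities of interest are
\[
R_n=\inf_w\sup_{x^n:\,\hat\theta\in K}\log\frac{p_{\hat\theta}(x^n)}{q_w(x^n)}
\qquad\text{and}\qquad
S_n=\inf_w\E_{x^n\sim m}\log\frac{m(x^n)}{q_w(x^n)}.
\]
The first is the minimax regret of two-part MDL. The second is the excess
message length of Strict MML.

We show that in exponential families $R_n$ exceeds \eqref{Eq:NML} by
$\kappa_d+o(1)$ and that $S_n$ tends to $\sigma_d$, where $\kappa_d$ and
$\sigma_d$ depend on nothing but the dimension (Theorem~\ref{T:reduction}).
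For the worst case we prove (Theorem~\ref{T:worst})
\[
\kappa_1=\frac12\log\frac{\pi e}2,\qquad
\kappa_2=\log\frac{2\pi e}{\sqrt{27}},\qquad
\kappa_d=\frac32\log d+O(\log\log d),
\]
and for the average case we prove (Theorem~\ref{T:average}) that, as
$d\to\infty$,
\[
\sigma_d=\frac12\log(\pi d)-\gamma+o(1).
\]

Earlier work on $R_n$ concerns constructions. Rissanen \citep{Rissanen83} and
Barron and Cover \citep{BC91} quantise the parameter in the Fisher metric, and
Gr\"unwald \citep[Chapter~10]{Grunwald07} derives the resulting regret bound for
exponential families. Miyamoto, Barron and Takeuchi \citep{MBT23} extend that
bound to other families. A cubic grid loses $\frac d2\log(\pi e/2)$, and an
efficient covering by balls loses much less. We claim no novelty for these
constructions. To our knowledge, a matching lower bound has been missing.
Comparing volumes gives only about $\frac12\log d$, and the classical bound for
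coverings by equal balls \citep{CFR59} does not apply, because codewords of
different lengths serve balls of different radii.

For $S_n$, Wallace and Freeman \citep{WF87} approximate the excess by an
expression in a lattice quantisation constant. For large $d$, Zador's bounds on
quantisation \citep{Zador82} place this expression between
$\frac12\log(\pi d)-1$ and $\frac12\log(\pi d)-\gamma$. The first value would
require cells shaped like balls, and the second is attained by random codebooks.
The second is the one commonly substituted in MML formulas \citep{Wallace05}. We
prove that it is the true value. Conway and Sloane \citep{CS85} proposed an
improvement of Zador's lower bound, but as a conjecture. Recently, Makalic and
Schmidt \citep{MS26} have studied criteria between the average and the worst
case, recovering normalised maximum likelihood when arbitrary coding
distributions are allowed.

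The geometric fact behind the value of $\sigma_d$ may be of separate interest. In
high dimension, equal balls arranged with density $u$ cover at most a fraction
$1-e^{-u}+o(1)$ of space, which is what balls placed at random achieve.
Erd\H{o}s, Few and Rogers \citep{EFR64} showed that such balls must overlap
substantially. We obtain the sharp amount.

\section{Background}

\subsection{Coverings and quantisers}

Logarithms are natural, and $V_d$ is the volume of the unit ball in $\R^d$. The
constant
\begin{equation}\label{Eq:A}
A_d=\min_{r>0}\frac{(2\pi)^{d/2}e^{r^2/2}}{V_dr^d}
=\frac{(2\pi e/d)^{d/2}}{V_d}=(1+o(1))\sqrt{\pi d}
\end{equation}
will appear throughout. The minimum is attained at $r=\sqrt d$, and the last
equality is Stirling's formula. Note that $A_1=\sqrt{\pi e/2}$ and $A_2=e$.

Let $\vartheta_d$ be the infimum of the densities of periodic coverings of $\R^d$
by equal balls. For $d\ge3$, Rogers \citep{Rogers57} proved
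\[
\vartheta_d\le d\log d+d\log\log d+5d.
\]
We measure solid angles as fractions of the whole sphere. If a regular simplex of
circumradius $1$ has volume $s_d$ and solid angle $\alpha_d$ at each vertex, put
\[
\tau_d=(d+1)\alpha_dV_d/s_d.
\]
Coxeter, Few and Rogers \citep{CFR59} proved $\vartheta_d\ge\tau_d$ and
$\tau_d=(1+o(1))\,d\,e^{-3/2}$. The integer and hexagonal lattices give
$\vartheta_1=\tau_1=1$ and $\vartheta_2=\tau_2=2\pi/\sqrt{27}$.

Suppose that a periodic set has $\lambda$ points per unit volume, and that the
squared distance to its nearest point has spatial mean $\Delta$. Let $\mu_d$ be
the infimum of the scale-free quantity $\lambda^{2/d}\Delta/d$ over all such
sets. Zador's upper bound \citep{Zador82}, obtained by placing independent
uniform points on a large torus, is
\begin{equation}\label{Eq:Zador}
\mu_d\le\Gamma(1+2/d)\,V_d^{-2/d}/d.
\end{equation}

\subsection{Gaussian inequalities}

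We write $G$ for a standard Gaussian vector in $\R^d$. The usual chi-squared tail
bound gives
\begin{equation}\label{Eq:chi}
\Prob\left(\left||G|^2-d\right|>d^{3/4}\right)\le2e^{-\sqrt d/8}.
\end{equation}

We also need a quantitative form of Slepian's inequality. If
$\zeta_1,\ldots,\zeta_k$ are jointly Gaussian, each standard, with correlations
$r_{ij}$, then for all real $a_1,\ldots,a_k$,
\begin{equation}\label{Eq:Slepian}
\Prob(\zeta_i\le a_i\text{ for all }i)\ge
\prod_i\Prob(\zeta_i\le a_i)-\frac14\sum_{i<j}\max(-r_{ij},0).
\end{equation}
This follows from Li and Shao \citep[Theorem~2.1]{LS02}, whose error term is at
most $\frac1{2\pi}\sum_{i<j}\arcsin\max(-r_{ij},0)$.

\section{Gaussian codebooks}

In coordinates normalised by the Fisher information of the sample, stating the
parameter $c$ when the maximum likelihood estimate is $z$ costs about
$|z-c|^2/2$ nats. We first study the problem in which this cost is exact.

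\begin{defi}
A \emph{codebook} is a nonempty countable family of centres $c_i\in\R^d$ with
weights $w_i>0$. Its \emph{scores} and its \emph{envelope} are
\[
\ell_i(z)=\log w_i-\tfrac12|z-c_i|^2,\qquad h(z)=\sup_i\ell_i(z).
\]
A codebook is \emph{periodic} if it consists of the translates of a finite
codebook by a full-rank lattice $\Lambda$. If that finite codebook has total
weight $W$, the \emph{density} is $\rho=(2\pi)^{d/2}W/\det\Lambda$.
\end{defi}

For a periodic codebook, the supremum defining $h(z)$ is attained, and only at
centres within a bounded distance of $z$. Hence $h$ is bounded and Lipschitz. We
write $Z$ for a uniform point in a fundamental domain of $\Lambda$, independent
of $G$. The density is normalised so that $\E\sum_ie^{\ell_i(Z)}=\rho$.

\begin{defi}
With infima over all periodic codebooks in $\R^d$, the \emph{worst-case price}
and the \emph{average price} are
\[
\kappa_d=\inf\left(\log\rho-\min_zh(z)\right),\qquad
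\sigma_d=\inf\left(\log\rho-\E h(Z)\right).
\]
\end{defi}

Multiplying all weights by a constant changes neither expression. By Jensen's
inequality, $0\le\sigma_d\le\kappa_d$. The restriction to periodic codebooks is
harmless, as the next lemma shows. We write $\avg_Q$ for the mean over a set $Q$.

\begin{lemma}\label{L:box}
If a codebook has finite total weight $W$ and $Q$ is a parallelepiped of
positive volume, then
\[
\log\frac{(2\pi)^{d/2}W}{\vol Q}\ge\kappa_d+\inf_Qh
\qquad\text{and}\qquad
\log\frac{(2\pi)^{d/2}W}{\vol Q}\ge\sigma_d+\avg_Qh.
\]
\end{lemma}

\begin{proof}
The envelope is bounded below on $Q$. Deleting the centres with
$\log w_i<\inf_Qh-1$ leaves a finite codebook with the same envelope on $Q$.
Repeat it along the lattice generated by the edges of $Q$. The result has density
at most $(2\pi)^{d/2}W/\vol Q$, and its envelope is at least $h$ on the
fundamental domain $Q$.
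\end{proof}

\section{The worst case}

\begin{thm}\label{T:worst}
For every $d\ge1$,
\[
\log(A_d\tau_d)\le\kappa_d\le\log(A_d\vartheta_d).
\]
In particular, $\kappa_1=\frac12\log(\pi e/2)$,
$\kappa_2=\log(2\pi e/\sqrt{27})$, and as $d\to\infty$,
\[
-\tfrac32+o(1)\le\kappa_d-\tfrac32\log d-\tfrac12\log\pi\le\log\log d+o(1).
\]
\end{thm}

The lower bound adapts the symmetrisation of Coxeter, Few and Rogers
\citep{CFR59}. It accommodates unequal weights because a weight and a solid angle
combine into one convex function of a Gram matrix.

\begin{proof}
For the upper bound, take a periodic covering of density $\vartheta$ by balls of
radius $\sqrt d$, and give each centre the weight $e^{d/2}$. Then $h\ge0$ and
$\rho=A_d\vartheta$.

For the lower bound, take a periodic codebook, scaled so that $\min h=0$. We may
assume that its centres are distinct, since among coinciding centres only a
heaviest one matters. We must show $\rho\ge A_d\tau_d$.

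We first construct the weighted Delaunay tiling. For $v\in\R^d$, let
\[
P(v)=\conv\{c_i:\ell_i(v)=h(v)\}.
\]
This is the subdifferential at $v$ of the convex function $h(z)+|z|^2/2$, which
is locally a finite maximum of affine functions. That function grows
quadratically, so the sets $P(v)$ cover $\R^d$. Subdifferentials at two distinct
points intersect within a hyperplane, so the interiors of these sets are
disjoint. Their diameters are bounded, so there are finitely many of them modulo
$\Lambda$. The full-dimensional $P(v)$ therefore form a periodic tiling.

Dissect the tiles periodically into simplices, without adding vertices. Let $S$
be one of the simplices of $P(v)$. Label its vertices $c_0,\ldots,c_d$, let
$\omega_0,\ldots,\omega_d$ be its solid angles there, and put $y_i=c_i-v$.
Because $\ell_i(v)=h(v)\ge0$, we have $w_i\ge e^{|y_i|^2/2}$. We claim that
\begin{equation}\label{Eq:simplex}
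(2\pi)^{d/2}\sum_{i=0}^d\omega_ie^{|y_i|^2/2}\ge A_d\tau_d\vol S.
\end{equation}
The solid angles at any one centre add up to at most $1$. Summing
\eqref{Eq:simplex} over the simplices modulo $\Lambda$ thus gives
$(2\pi)^{d/2}W\ge A_d\tau_d\det\Lambda$, as required.

To prove the claim, integrate a Gaussian over the cone spanned by the edges at
the $i$th vertex:
\[
(2\pi)^{d/2}\omega_i=d!\,\vol S\int_{[0,\infty)^d}
\exp\Big(-\tfrac12\Big|\sum_{j\ne i}t_j(y_j-y_i)\Big|^2\Big)\text{d}t.
\]
Let $M$ be the Gram matrix of $y_0,\ldots,y_d$. The left side of
\eqref{Eq:simplex} is then $F(M)\vol S$, where
\[
F(M)=d!\sum_{i=0}^d\int_{[0,\infty)^d}
\exp\Big(\tfrac12M_{ii}-\tfrac12\sum_{j,k\ne i}t_jt_k
(M_{jk}-M_{ij}-M_{ik}+M_{ii})\Big)\text{d}t.
\]
Each exponent is linear in $M$, so $F$ is convex. It is also unchanged by a
simultaneous permutation of rows and columns. Hence $F(M)\ge F(\bar M)$, where
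$\bar M_{jk}=a\delta_{jk}+b$ is the average of $M$ over these permutations. Here
$2a>0$ is the mean squared edge length of $S$, and $a+(d+1)b\ge0$ because
$\bar M$ is positive semidefinite.

The regular simplex with squared edge length $2a$, centred at the origin, has
Gram matrix $M^*_{jk}=a\delta_{jk}-a/(d+1)$. Adding a constant $\beta$ to every
entry of a matrix multiplies $F$ by $e^{\beta/2}$, and $\bar M$ arises from $M^*$
in this way with $\beta=b+a/(d+1)\ge0$. If $r$ is the circumradius of the regular
simplex, we obtain
\[
F(M)\ge F(M^*)=\frac{(2\pi)^{d/2}(d+1)\alpha_de^{r^2/2}}{s_dr^d}
=\tau_d\frac{(2\pi)^{d/2}e^{r^2/2}}{V_dr^d}\ge\tau_dA_d.
\]
This proves \eqref{Eq:simplex}. The remaining assertions follow from the values
of $A_d$, $\tau_d$ and $\vartheta_d$ recalled above.
\end{proof}

\section{The average case}

\subsection{The main theorem}

\begin{thm}\label{T:average}
As $d\to\infty$,
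\[
\sigma_d=\tfrac12\log(\pi d)-\gamma+o(1).
\]
\end{thm}

The lower bound takes three lemmas. A small Gaussian shift of $Z$ leaves the law
of the envelope unchanged, while adding Gaussian noise to the scores. We show
that the noise terms of the leading scores are essentially never negatively
correlated. They can then be compared with independent noise, which leads to
Poisson statistics. Related ideas occur in the theory of spin glasses, in
Talagrand's positivity principle \citep{Talagrand03} and in Ruzmaikina and
Aizenman's study of competing particles \citep{RA05}. We use no results from that
theory.

In this section all codebooks are periodic. Limits are taken as $d\to\infty$ with
the other displayed parameters fixed, and are uniform over the codebooks allowed.
Call an index $i$ \emph{typical at $z$} if
$\left||z-c_i|^2-d\right|\le d^{3/4}$.

\begin{lemma}\label{L:count}
Suppose $\rho\le uA_d$. For every real $s$, the expected number of indices with
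$\ell_i(Z)>s$ is at most $ue^{-s}$. The expected number of these that are not
typical at $Z$ is $o(1)$.
\end{lemma}

\begin{proof}
The set $\{\ell_i>s\}$ is either empty or a ball whose radius satisfies
$e^{r^2/2}=w_ie^{-s}$. By \eqref{Eq:A}, its volume is at most
$(2\pi)^{d/2}w_ie^{-s}/A_d$. Summing over one period and dividing by
$\det\Lambda$ proves the first claim.

For the second, bound the indicator of $\{\ell_i>s\}$ by $e^{\ell_i-s}$, and
integrate over the points at which $i$ is not typical. By \eqref{Eq:chi}, the
expected number is at most $2\rho e^{-s}e^{-\sqrt d/8}$. This tends to zero
because $\rho=O(\sqrt d)$.
\end{proof}

\begin{lemma}\label{L:angles}
Fix $u,b>0$ and $\eta\in(0,1)$, and suppose $\rho\le uA_d$. With probability
$1-o(1)$, all indices $i,j$ with $\ell_i(Z)>-b$ and $\ell_j(Z)>-b$ satisfy
\[
\langle c_i-Z,c_j-Z\rangle\ge-\eta d.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\eta/20$ and $Z'=Z+\lambda G$. Modulo $\Lambda$, the point $Z'$ is
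uniform, so it is enough to prove the assertion at $Z'$. Let $\mathcal{B}$ be the
event that $|G|\le2\sqrt d$ and that the assertion fails at $Z'$ for two indices
typical at $Z'$. By \eqref{Eq:chi} and Lemma~\ref{L:count}, it suffices to show
$\Prob(\mathcal{B})=o(1)$.

On $\mathcal{B}$, both centres lie within $2\sqrt d$ of $Z'$, so
\begin{equation}\label{Eq:obtuse}
\langle c_i-Z,c_j-Z\rangle\le-\eta d+8\lambda d+4\lambda^2d\le-\eta d/2.
\end{equation}

For any pair $i,j$, write $\bar c=(c_i+c_j)/2$ and $\delta=(c_i-c_j)/2$. Then
\[
\ell_i(z)+\ell_j(z)=\log(w_iw_j)-|z-\bar c|^2-|\delta|^2,\qquad
\langle c_i-z,c_j-z\rangle=|z-\bar c|^2-|\delta|^2.
\]
Apply the identity
\[
\E e^{-k|y+\lambda G|^2/2}
=(1+k\lambda^2)^{-d/2}\exp\left(-\frac{k|y|^2}{2(1+k\lambda^2)}\right)
\]
with $k=1$ and $k=2$. Writing $\E_G$ for expectation given $Z$, we get
\begin{align*}
\frac{\E_Ge^{\ell_i(Z')+\ell_j(Z')}}{\E_Ge^{\ell_i(Z')}\,\E_Ge^{\ell_j(Z')}}
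&=\left(\frac{(1+\lambda^2)^2}{1+2\lambda^2}\right)^{d/2}
\exp\left(\frac{\lambda^2}{1+\lambda^2}
\left(\frac{|Z-\bar c|^2}{1+2\lambda^2}-|\delta|^2\right)\right)\\
&\le\exp\left(\frac{\lambda^4d}2
+\frac{\lambda^2}{1+\lambda^2}\langle c_i-Z,c_j-Z\rangle\right).
\end{align*}
For a pair satisfying \eqref{Eq:obtuse}, this is at most
$e^{-\lambda^2\eta d/5}$. Which pairs satisfy \eqref{Eq:obtuse} is determined by
$Z$. Markov's inequality, summed over these pairs, therefore gives
\[
\Prob(\mathcal{B}\mid Z)\le e^{2b-\lambda^2\eta d/5}
\Big(\sum_i\E_Ge^{\ell_i(Z')}\Big)^2.
\]
A probability is at most its own square root. Taking the square root of the right
side and then averaging over $Z$ yields
$\Prob(\mathcal{B})\le e^{b-\lambda^2\eta d/10}\rho=o(1)$.
\end{proof}

\begin{lemma}\label{L:Poisson}
Fix $u>0$. If $\rho\le uA_d$, then
\[
\Prob(h(Z)\le0)\ge e^{-u}-o(1).
\]
\end{lemma}

\begin{proof}
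Fix $t,b>0$, and let
\[
Z'=Z+\sqrt{t/d}\,G,\qquad\mathcal{N}=\{i:\ell_i(Z)>-b\}.
\]
Modulo $\Lambda$, the point $Z'$ is uniform and independent of $G$. We will bound
$\Prob(h(Z')\le0)$ from below. By Lemma~\ref{L:count},
$\E|\mathcal{N}|\le ue^b$.

We first dispose of the indices outside $\mathcal{N}$. We have
\[
\ell_i(Z')-\ell_i(Z)=\sqrt{t/d}\,\langle G,c_i-Z'\rangle+\frac t{2d}|G|^2.
\]
For this step, translate $Z$ and $Z'$ by a common lattice vector so that $Z'$
lies in the fundamental domain, which only relabels the indices, and condition on
$Z'$. If $i$ is typical at $Z'$, the displayed difference has mean absolute value
at most $\sqrt{2t}+t/2$. If $i\notin\mathcal{N}$ and $\ell_i(Z')>0$, the
difference exceeds $b$. Markov's inequality and Lemma~\ref{L:count}, applied at
$Z'$ with $s=0$, give
\begin{equation}\label{Eq:outside}
\Prob(\ell_i(Z')>0\text{ for some }i\notin\mathcal{N})
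\le\frac{u(\sqrt{2t}+t/2)}b+o(1).
\end{equation}

From here on we condition on $Z$. Let $v_i=(c_i-Z)/|c_i-Z|$, and define the
linearised scores
\[
\tilde\ell_i=\ell_i(Z)+\sqrt t\,\langle G,v_i\rangle-t/2.
\]
They satisfy
\[
\ell_i(Z')-\tilde\ell_i
=\sqrt t\left(\frac{|c_i-Z|}{\sqrt d}-1\right)\langle G,v_i\rangle
-\frac t2\left(\frac{|G|^2}d-1\right).
\]
This tends to zero in probability, uniformly over indices typical at $Z$. Since
$\tilde\ell_i$ has conditional density at most $(2\pi t)^{-1/2}$, the conditional
probability that $\ell_i(Z')$ and $\tilde\ell_i$ differ in sign is uniformly
$o(1)$ for these indices. The bound on $\E|\mathcal{N}|$ and
Lemma~\ref{L:count} now show that
\begin{equation}\label{Eq:signs}
\Prob(\ell_i(Z')\text{ and }\tilde\ell_i\text{ differ in sign for some }
i\in\mathcal{N})=o(1).
\end{equation}

Let $p_i=\Prob(\tilde\ell_i>0\mid Z)$. The correlations of the $\tilde\ell_i$ are
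$\langle v_i,v_j\rangle$, so \eqref{Eq:Slepian} gives
\begin{equation}\label{Eq:compare}
\Prob(\tilde\ell_i\le0\text{ for all }i\in\mathcal{N}\mid Z)
\ge\prod_{i\in\mathcal{N}}(1-p_i)-\min(1,|\mathcal{N}|^2\beta),
\end{equation}
where $\beta$ is the largest of $0$ and the numbers $-\langle v_i,v_j\rangle$ for
$i,j\in\mathcal{N}$. By Lemmas~\ref{L:count} and~\ref{L:angles}, $\beta\to0$ in
probability. As $\E|\mathcal{N}|$ is bounded, the last term of
\eqref{Eq:compare} has expectation $o(1)$.

It remains to estimate the product. Let $\zeta,\zeta'$ be standard normal
variables, independent of each other and of $Z$. Given $Z$, the number $p_i$ is
the probability that $\ell_i(Z)>t/2-\sqrt t\,\zeta$, and $p_i^2$ is the same
probability with $\min(\zeta,\zeta')$ in place of $\zeta$.
Lemma~\ref{L:count} therefore gives
\[
\E\sum_ip_i\le u\,\E e^{\sqrt t\zeta-t/2}=u,\qquad
\E\sum_ip_i^2\le u\,\E e^{\sqrt t(\zeta+\zeta')/2-t/2}=ue^{-t/4}.
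\]
Using $0\le e^{-p}-(1-p)\le p^2/2$ and then Jensen's inequality,
\begin{equation}\label{Eq:product}
\E\prod_{i\in\mathcal{N}}(1-p_i)
\ge\E\exp\Big(-\sum_{i\in\mathcal{N}}p_i\Big)-\frac12\E\sum_ip_i^2
\ge e^{-u}-\frac u2e^{-t/4}.
\end{equation}

Together, \eqref{Eq:outside}--\eqref{Eq:product} yield
\[
\Prob(h(Z)\le0)\ge e^{-u}-\frac u2e^{-t/4}-\frac{u(\sqrt{2t}+t/2)}b-o(1).
\]
The lemma follows by letting $d$, then $b$, and finally $t$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:average}]
For the upper bound, take a periodic point set, dilate it so that $\Delta=d$, and
give each point weight $1$. With $\lambda$ points per unit volume,
\[
\log\rho-\E h(Z)=\frac d2\log(2\pi)+\log\lambda+\frac d2
=\frac d2\log\left(2\pi e\,\frac{\lambda^{2/d}\Delta}d\right).
\]
By \eqref{Eq:Zador}, \eqref{Eq:A} and $\Gamma'(1)=-\gamma$,
\begin{equation}\label{Eq:sandwich}
\sigma_d\le\frac d2\log(2\pi e\mu_d)
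\le\log A_d+\frac d2\log\Gamma(1+2/d)=\log A_d-\gamma+o(1).
\end{equation}

For the lower bound, take in each dimension any codebook with $\rho=1$, and put
$U=h(Z)+\log A_d$. For a fixed real $s$, multiply the weights by $A_de^{-s}$. The
new density is $e^{-s}A_d$, and the new envelope at $Z$ is $U-s$.
Lemmas~\ref{L:count} and~\ref{L:Poisson} give, respectively,
\[
\Prob(U>s)\le e^{-s}\qquad\text{and}\qquad
\Prob(U>s)\le1-\exp(-e^{-s})+o(1).
\]
For every $B>0$ we have $\E U\le-B+\int_{-B}^\infty\Prob(U>s)\,\text{d}s$. The
first bound dominates the integrand, so the reverse Fatou lemma gives
\[
\limsup_{d\to\infty}\E U\le-B+\int_{-B}^\infty\left(1-\exp(-e^{-s})\right)\text{d}s.
\]
As $B\to\infty$, the right side tends to the mean of the Gumbel distribution,
which is $\gamma$. Hence $\sigma_d\ge\log A_d-\gamma-o(1)$, and \eqref{Eq:A}
completes the proof.
\end{proof}

\subsection{Consequences for coverings and quantisers}

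Take a periodic arrangement of balls of radius $\sqrt d$ and density $u$, and
give its centres the weight $e^{d/2}$. Then $\rho=uA_d$, and the open balls cover
exactly the set $\{h>0\}$. Lemma~\ref{L:Poisson} thus contains the bound
$1-e^{-u}+o(1)$ announced in the introduction.

Theorem~\ref{T:average} also forces the two inequalities in \eqref{Eq:sandwich}
to be tight up to $o(1)$. Therefore
\[
\mu_d=\frac1{2\pi e}\left(1+\frac{\log(\pi d)-2\gamma+o(1)}d\right).
\]
Zador's lower bound has $2$ in place of $2\gamma$. So no lattice or other
periodic quantiser improves on random points at order $1/d$.

\section{Exponential families}

\subsection{Regular problems}

We now return to $R_n$ and $S_n$. In this section $d$ is fixed and $n\to\infty$.
We call a problem \emph{regular} if it meets the following conditions.

\begin{enumerate}
\item The model consists of the product densities built from
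$p_\theta(x)=e^{\langle\theta,x\rangle-\psi(\theta)}$, relative to a measure
$\nu$ on $\R^d$ that is not concentrated on a hyperplane. Observations range over
the support of $\nu$, and $\Theta=\{\psi<\infty\}$.
\item The set $K$ is a compact subset of the interior of $\Theta$. It has
positive volume, and its boundary has volume zero.
\item The prior density $f$ is continuous and positive on $K$, and zero
elsewhere.
\end{enumerate}

A code may name any parameter in $\Theta$, whether or not it is in $K$. The
estimate $\hat\theta$ is the interior solution of $\nabla\psi(\theta)=\bar x$,
when one exists, where $\bar x$ is the sample mean. The Fisher information is
$I_\theta=\nabla^2\psi(\theta)$. Natural parameters are only a convenience, since
$R_n$, $S_n$ and \eqref{Eq:NML} are unchanged by smooth reparameterisation.

\subsection{The reduction}

\begin{thm}\label{T:reduction}
In every regular problem,
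\[
R_n=\frac d2\log\frac n{2\pi}+\log\int_K\sqrt{\det I_\theta}\,\text{d}\theta
+\kappa_d+o(1)
\qquad\text{and}\qquad S_n=\sigma_d+o(1).
\]
\end{thm}

The proof divides $K$ into cubes on which the Fisher information is nearly
constant. This device is standard both for two-part codes \citep{BC91,Grunwald07}
and in high-resolution quantisation \citep{GLL02}.

Let
$D(\xi,\theta)=\psi(\theta)-\psi(\xi)-\langle\nabla\psi(\xi),\theta-\xi\rangle$
be the Kullback-Leibler divergence, and put
\[
H_w(\xi)=\sup_\theta\left(\log w(\theta)-nD(\xi,\theta)\right),\qquad
J(\xi)=\left(\frac n{2\pi}\right)^{d/2}\sqrt{\det I_\xi}.
\]
Whenever $\hat\theta$ exists,
$p_\theta(x^n)=p_{\hat\theta}(x^n)e^{-nD(\hat\theta,\theta)}$. The regret of $w$
on $x^n$ is therefore $-H_w(\hat\theta)$.

Partition $\R^d$ into cubes of side $n^{-2/5}$. Let $C_j$ be those that meet $K$,
and choose $\xi_j\in C_j\cap K$. Call $C_j$ \emph{inner} if it lies in $K$. The
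\emph{core} $C_j^-$ of an inner cube consists of its points at distance at least
$n^{-1/2}\log n$ from its boundary, and $K_n$ is the union of the cores. Define
\[
T_j\theta=(nI_{\xi_j})^{1/2}(\theta-\xi_j),\qquad
N_j=J(\xi_j)\vol C_j=\frac{\vol(T_jC_j)}{(2\pi)^{d/2}},\qquad
f_j=f(\xi_j)\vol C_j.
\]
A core occupies a fraction $1-o(1)$ of its cube. Since the boundary of $K$ has
volume zero,
\begin{equation}\label{Eq:sums}
\sum_jN_j=(1+o(1))\int_KJ,\qquad\sum_jf_j=1+o(1),
\end{equation}
whether the sums run over all the $C_j$ or only over the inner ones.

Error terms below are uniform in the cube, the point and the code. For $\xi$ and
$\theta$ within $O(n^{-2/5})$ of $\xi_j$, Taylor's theorem gives
\begin{equation}\label{Eq:local}
nD(\xi,\theta)=\tfrac12|T_j\xi-T_j\theta|^2+O(n^{-1/5}).
\end{equation}
By convexity in $\theta$, there is also a $c>0$ such that
$D(\xi,\theta)\ge c\min(|\xi-\theta|^2,1)$ for all $\xi\in K$ and
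$\theta\in\Theta$. In particular,
\begin{equation}\label{Eq:far}
nD(\xi,\theta)\ge c\log^2n\qquad\text{if }\xi\in C_j^-\text{ and }\theta\notin C_j.
\end{equation}

\begin{lemma}\label{L:build}
Let $h$ be the envelope of a periodic codebook of density $1$. There are two-part
codes $w$, one for each large $n$, such that for $\xi\in C_j\cap K$,
\[
H_w(\xi)\ge\log\frac{f(\xi)}{J(\xi)}+h(T_j\xi)-o(1).
\]
\end{lemma}

\begin{proof}
Choose $r$ such that $h(z)$ is always attained at a centre within distance $r$ of
$z$. For each $j$ and each centre $c_i$ within distance $r$ of $T_jC_j$, assign
the weight $w_if_j/N_j$ to the parameter $T_j^{-1}c_i$, adding weights when
parameters coincide.

The parallelepiped $T_jC_j$ has width of order $n^{1/10}$ in every direction, so
the $w_i$ used for it sum to $(1+o(1))N_j$. By \eqref{Eq:sums}, the total weight
assigned is $1+o(1)$. Normalise it to $1$. The claim follows from
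\eqref{Eq:local}, because $f_j/N_j=(1+o(1))f(\xi)/J(\xi)$ on $C_j\cap K$.
\end{proof}

In the other direction, given a two-part code $w$ and an inner cube, form the
codebook with centres $T_j\theta$ and weights $w(\theta)$, for those
$\theta\in C_j$ with $w(\theta)>0$. Let $h_j$ be its envelope and $W_j$ its total
weight, so that $\sum_jW_j\le1$.

\begin{lemma}\label{L:localise}
For large $n$, if $\xi\in C_j^-$ and $H_w(\xi)\ge-d\log n$, then $W_j>0$ and
$H_w(\xi)=h_j(T_j\xi)+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{Eq:far} and $w\le1$, parameters outside $C_j$ contribute at most
$-c\log^2n$ to the supremum defining $H_w(\xi)$, so they may be omitted. For the
others, apply \eqref{Eq:local}.
\end{proof}

The next two lemmas are needed only for $S_n$. The first controls exceptional
samples.

\begin{lemma}\label{L:safe}
There are a constant $B_0\ge0$ and, for all large $n$, two-part codes $w^0$ such
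that $\log(m/q_{w^0})\le B_0$ on all samples and $\log(f/J)-H_{w^0}\le B_0$ on
$K$.
\end{lemma}

\begin{proof}
Take a cubic grid of spacing $n^{-1/2}$. Let $w^0$ be uniform on the corners of
the grid cells that meet $\conv K$. There are $O(n^{d/2})$ corners, and every
$\xi\in K$ has one with $nD(\xi,\theta)=O(1)$. This proves the second claim.

Fix a sample, and let $\theta^*$ maximise $L(\theta)=\log p_\theta(x^n)$ over
$\conv K$. The Hessian of $L$ is $-nI_\theta$, so
$L(\theta)\le L(\theta^*)-c'n|\theta-\theta^*|^2$ on $K$, with $c'>0$ independent
of the sample. Hence $m(x^n)=O(n^{-d/2})e^{L(\theta^*)}$.

The point $\theta^*$ is a convex combination of the corners of its cell. One of
them, $\theta'$, therefore satisfies
$\langle\nabla L(\theta^*),\theta'-\theta^*\rangle\ge0$, and so
$L(\theta')\ge L(\theta^*)-O(1)$. Thus $m(x^n)=O(q_{w^0}(x^n))$.
\end{proof}

\begin{lemma}\label{L:spread}
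Let $x^n\sim m$. If the functions $g_n:\R^d\to\R$ are uniformly bounded and have
Lipschitz constants $O(\sqrt n)$, then
\[
\E g_n(\hat\theta)=\sum_{j\text{ inner}}f_j\avg_{C_j^-}g_n+o(1),
\]
where $g_n(\hat\theta)$ is read as $0$ if $\hat\theta$ does not exist. Moreover,
$\Prob(\hat\theta\in K_n)\to1$.
\end{lemma}

\begin{proof}
Under any fixed $\theta\in K$, the estimate exists with probability tending to
$1$, and $\sqrt n(\hat\theta-\theta)$ converges in law to $I_\theta^{-1/2}G$.
Convergence in law implies convergence in the bounded Lipschitz metric. By
dominated convergence over $\theta\sim f$, we may therefore replace $\hat\theta$
by $\theta+(nI_\theta)^{-1/2}G$, at a cost of $o(1)$.

The density of this variable tends to $f$ at each interior point of $K$. These
points carry all the mass of $f$, so by Scheff\'e's lemma the convergence holds
in $L^1$. Thus $\E g_n(\hat\theta)=\int g_nf+o(1)$. The stated form follows
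because $f$ is uniformly continuous on $K$ and $\vol(K\setminus K_n)\to0$. For
the last claim, take
$g_n(\xi)=\min(1,\sqrt n\operatorname{dist}(\xi,\R^d\setminus K_n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:reduction}]
\emph{Upper bound on $R_n$.} Apply Lemma~\ref{L:build} with the Jeffreys prior,
$f=J/\int_KJ$. The resulting regret is at most $\log\int_KJ-\min h+o(1)$, and
$-\min h$ can be made arbitrarily close to $\kappa_d$.

\emph{Lower bound on $R_n$.} The compact set $\nabla\psi(K)$ lies in the interior
of the convex hull of the support of $\nu$. It is therefore contained in the
convex hull of finitely many support points. Rounding convex coefficients to
multiples of $1/n$ shows that every point of $K$ is within $O(1/n)$ of an
attainable value of $\hat\theta$. By first moving inwards by $O(1/n)$, we see
that every point of a core is within $O(1/n)$ of an attainable value in the same
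core.

Let $w$ have worst-case regret $R$. We may assume $R\le d\log n$, as otherwise
there is nothing to prove. By Lemma~\ref{L:localise}, $h_j(T_j\xi)\ge-R-o(1)$ at
each attainable $\xi\in C_j^-$. The images of these points are
$O(n^{-1/2})$-dense in $T_jC_j^-$. On that set $h_j$ has Lipschitz constant at
most $\operatorname{diam}(T_jC_j)=O(n^{1/10})$, so $h_j\ge-R-o(1)$ throughout it.
Lemma~\ref{L:box} now gives
\[
W_j\ge(1-o(1))N_je^{\kappa_d-R}.
\]
Summing over the inner cubes and using \eqref{Eq:sums}, we obtain
$R\ge\log\int_KJ+\kappa_d-o(1)$.

\emph{Upper bound on $S_n$.} If $\hat\theta\in K_n$, then \eqref{Eq:local} and
\eqref{Eq:far} give the Laplace approximation
\[
\frac{m(x^n)}{p_{\hat\theta}(x^n)}
=\int_Kf(\theta)e^{-nD(\hat\theta,\theta)}\text{d}\theta
=(1+o(1))\frac{f(\hat\theta)}{J(\hat\theta)}.
\]
Write $Y_w=\log(m(x^n)/q_w(x^n))$ and $y_w=\log(f/J)-H_w$. It follows that
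\begin{equation}\label{Eq:Y}
Y_w=y_w(\hat\theta)+o(1)\qquad\text{whenever }\hat\theta\in K_n.
\end{equation}

Fix $\epsilon\in(0,1)$ and a periodic codebook of density $1$. Take $w$ from
Lemma~\ref{L:build}, and let $w'=(1-\epsilon)w+\epsilon w^0$. Put
$B=B_0-\log\epsilon$. On all samples $Y_{w'}\le B$, and if
$\hat\theta\in C_j^-$ then
\[
Y_{w'}\le-h(T_j\hat\theta)-\log(1-\epsilon)+o(1).
\]
Distinct cores are at least $n^{-1/2}\log n$ apart. The function equal to
$h\circ T_j$ on each core is therefore bounded and $O(\sqrt n)$-Lipschitz on
$K_n$, and it extends to $\R^d$ with the same properties. By periodicity, its
mean on each core is $\E h(Z)+o(1)$. Lemma~\ref{L:spread} gives
\[
\E Y_{w'}\le-\E h(Z)-\log(1-\epsilon)+o(1).
\]
Since $\epsilon$ and the codebook were arbitrary, $\limsup S_n\le\sigma_d$.

\emph{Lower bound on $S_n$.} Let $w$ now be any two-part code, and define $w'$
and $B$ as above. Then $Y_w\ge Y_{w'}+\log(1-\epsilon)$. In what follows, $Y$,
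$y$, $h_j$ and $W_j$ refer to $w'$. By Lemma~\ref{L:safe}, $y\le B$ on $K$. For
large $n$, Lemma~\ref{L:localise} therefore applies throughout $K_n$, and
\begin{equation}\label{Eq:y}
y(\xi)=\log(f_j/N_j)-h_j(T_j\xi)+o(1)\qquad\text{for }\xi\in C_j^-.
\end{equation}
Because $q_{w'}\le\sum_\theta w'(\theta)p_\theta$, we have $\E e^{-Y}\le1$.
Consequently,
\[
\E Y\ge\E\max(Y,-B)-e^{-B}\ge\E\max(Y,-B)-\epsilon.
\]

To apply Lemma~\ref{L:spread} we need a Lipschitz function. Choose a constant $a$
such that $|T_j\xi-T_j\xi'|\le a\sqrt n|\xi-\xi'|$ for all $j$, and set
\[
g_n(\xi)=\min\left(B,\ \inf_{\xi'\in K_n}
\left[\max(y(\xi'),-B)+\frac{2aB}\epsilon\sqrt n\,|\xi-\xi'|\right]\right).
\]
This function takes values in $[-B,B]$, is $O(\sqrt n)$-Lipschitz, and is at most
$\max(y,-B)$ on $K_n$. By \eqref{Eq:Y} and Lemma~\ref{L:spread},
\begin{equation}\label{Eq:EY}
\E Y\ge\sum_{j\text{ inner}}f_j\avg_{C_j^-}g_n-\epsilon-o(1).
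\end{equation}

Let $\xi\in C_j^-$. In the infimum defining $g_n(\xi)$, a point with
$a\sqrt n|\xi-\xi'|>\epsilon$ contributes more than $B$, and for large $n$ all
other points lie in the same core as $\xi$. Since $y(\xi)\le B$, it follows that
\begin{equation}\label{Eq:g}
g_n(\xi)\ge\inf\{y(\xi'):\xi'\in C_j^-,\ |T_j\xi-T_j\xi'|\le\epsilon\}.
\end{equation}
If $|z-z'|\le\epsilon$, then for every centre $c_i$,
\[
|z'-c_i|^2\ge|z-c_i|^2-2\epsilon|z-c_i|\ge(1-\epsilon)|z-c_i|^2-\epsilon.
\]
Hence $h_j(z')\le\tilde h_j(\sqrt{1-\epsilon}\,z)+\epsilon/2$, where $\tilde h_j$
is the envelope obtained by multiplying all centres by $\sqrt{1-\epsilon}$ and
keeping their weights. Apply Lemma~\ref{L:box} to this codebook, with
$Q=\sqrt{1-\epsilon}\,T_jC_j^-$. Together with \eqref{Eq:y} and \eqref{Eq:g},
this gives
\[
\avg_{C_j^-}g_n\ge\sigma_d+\log\frac{f_j}{W_j}
+\frac d2\log(1-\epsilon)-\frac\epsilon2-o(1).
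\]
Finally, $\sum_jf_j\log(f_j/W_j)\ge-o(1)$ by the log-sum inequality, because
$\sum_jf_j\to1$ and $\sum_jW_j\le1$. Substituting in \eqref{Eq:EY} and letting
$\epsilon\to0$ proves $\liminf S_n\ge\sigma_d$.
\end{proof}

\subsection{Scope and sharpness}

The price we have computed is that of encoding the data with the named member of
the model. Rissanen's conditional two-part code \citep{Rissanen96} avoids it by
renormalising $p_\theta$ over the samples for which $\theta$ is named. Its second
part is then no longer a distribution in the model.

Theorem~\ref{T:reduction} concerns exponential families and lets $n$ grow with
$d$ fixed. In the unit-variance Gaussian location family, the worst-case lower
bound needs no limit. There $nD(\xi,\theta)=n|\xi-\theta|^2/2$, and every value
of $\hat\theta$ is attainable. If $K$ is a parallelepiped, Lemma~\ref{L:box} and
Theorem~\ref{T:worst} give, for all $n$ and $d$,
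\[
R_n\ge\frac d2\log\frac n{2\pi}+\log\vol K+\log(A_d\tau_d).
\]

We have not found $\kappa_d$ in closed form for $d\ge3$. The two bounds of
Theorem~\ref{T:worst} differ by $\log(\vartheta_d/\tau_d)\le\log\log d+O(1)$, a
gap inherited from the classical problem of covering space by equal balls. It
does not affect the leading terms: in high dimension, naming a hypothesis costs
$(\frac12+o(1))\log d$ nats on average, and three times as much in the worst
case.

\end{document}
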